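# Measuring Conditional Independence by Tilted Residuals for Causal Discovery

Claude

*Autonomous unpublished manuscript*

We study when conditional independence (CI) $x\perp\!\!\!\perp y|Z$ in a linear structural equation model can be read from two regression residuals. Zhang, Zhou, Guan and Huan stated that, under faithfulness and non-Gaussian noise, CI is equivalent to independence of the residuals. We give a faithful five-variable counterexample, and then prove a stronger equivalence for a modified regression.

Weight the observations by $\exp(t^T(x,y,Z))$, where $t$ is a single random vector. With probability one, the weighted residuals have zero weighted correlation exactly when they are independent. This implies CI without any faithfulness assumption, and it is equivalent to CI under faithfulness. Latent variables, cycles and Gaussian noise terms are allowed. The result covers all noise laws with a moment generating function near zero, except non-Gaussian laws for which that function is entire and has no zeros. Its proof rests on a determinantal extension of the Darmois–Skitovich theorem. A second construction gives the same equivalences for arbitrary noise laws, with no moment assumption.

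Thus two weighted regressions and one correlation are enough to measure CI. The test statistic has a standard normal null limit, and one weighted covariance matrix answers every query of the PC algorithm.

CCS Concepts: • **Mathematics of computing → Causal networks**; *Multivariate statistics*

Additional Key Words and Phrases: Causal discovery, conditional independence test, independent residual, exponential tilting

## 1 INTRODUCTION

Constraint-based causal discovery learns a graph from CI relations. Under the Markov condition, every d-separation produces a CI relation. Under faithfulness, there are no others. The PC algorithm [17] then recovers the Markov equivalence class of the graph from a reliable CI test.

Such tests are hard to build in general [15], and kernel tests [24] must estimate functions of the whole conditioning set. For Gaussian variables, one partial correlation suffices. For other laws, zero partial correlation is neither necessary nor sufficient for CI [1].

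Zhang, Zhou, Guan and Huan [22] proposed a simple criterion for linear structural equation models (SEMs). Their Theorem 3 states that, if the model is faithful and all noise terms are non-Gaussian, then

$$x-\mathbb E(x|Z)\perp\!\!\!\perp y-\mathbb E(y|Z)\iff x\perp\!\!\!\perp y|Z.\tag{1}$$

Their test, ReCIT, computes the residuals by least squares and applies a kernel independence test to them.

We first show that the implication from left to right in (1) is false, both for conditional expectations and for least squares (Example 1). We then change the regression by giving the observation $W=(x,y,Z)$ the weight $e^{t^TW}$. For the *regular* noise laws defined in Section 3 and almost every $t$, we prove

$$\text{zero weighted partial correlation}\iff\text{independent weighted residuals}\implies x\perp\!\!\!\perp y|Z.\tag{2}$$

Under faithfulness the last arrow is also an equivalence (Theorem 2). Besides correcting (1), this improves it in three ways.

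- Independent residuals imply CI without faithfulness.
- Independence of the residuals is decided by one scalar equation.
- Gaussian and non-Gaussian noise may be mixed, and the graph may have cycles and latent variables.

Theorem 3 gives the same conclusions for all noise laws, using another linear regression. Neither theorem assumes that the coefficients or the noise laws are generic. Only the analyst's own random choice has to avoid a null set.

The main difficulty is that $t$ has only $|Z|+2$ coordinates, while the model may have any number of noise terms. Tilting changes the noise variances, but moves them only along a low-dimensional surface. Theorem 1 shows that a determinant which vanishes on this surface must vanish for all values of the non-Gaussian variances.

Section 2 discusses earlier work. Section 3 proves the equivalences, and Section 4 applies them to causal discovery. Section 5 analyzes the test and its assumptions. Section 6 concludes.

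## 2 RELATED WORK

The closest work is [22]. Later papers [21, 23] develop tests for the independence of the two residuals. Flaxman, Neill and Smola [6] use residuals under an additive noise assumption. Nordhausen and Tyler [11] study regression and partial correlation when the covariance is replaced by a robust scatter matrix.

The generalised covariance measure [15] and its weighted version [13] test a product of residuals, and our statistic has the same self-normalized form. They require estimates of conditional means, which can be nonlinear even in a linear SEM. Our regressions are linear, and our weights depend on $x$ and $y$ as well as on $Z$. The idea of evaluating an analytic moment condition at a random exponential weight goes back to Bierens [2].

For linear non-Gaussian models with latent variables, independence of linear forms is characterized in [5, 19], and distributional equivalence in [4]. Rank conditions on cumulants, exact for generic parameters, appear in [14]. Reference [25] identifies CI given a parent set with the cancellation of directed paths. We know of no earlier proof of (2) for arbitrary conditioning sets.

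The tilted covariance matrix is Yeredor's generalized covariance [20]. Podosinnikova et al. [12] use many such matrices to span the space generated by the outer products of the mixing columns. Our Theorem 3 builds on that idea, whereas Theorems 1 and 2 use a single matrix. Determinants of tilted covariances are known in the theory of exponential families as generalized variances [7].

Three further ingredients are borrowed. The splitting defined below is an independent subspace decomposition in the sense of Cardoso [3]. Shortest-path arguments like the one in Lemma 1 are familiar from Gaussian graphical models [10]. Eliminating terms by directional differentiation comes from the classical proof of the Darmois–Skitovich theorem [8]. The main new ingredient is Lemma 2.

## 3 MEASURING CONDITIONAL INDEPENDENCE BY TILTED RESIDUALS

A linear SEM is a system $V=BV+s$, where $B$ has zero diagonal, $\mathrm{Id}-B$ is invertible, and the noise terms $s_i$ are independent and nonconstant. Its graph has an edge $j\to i$ when $B_{ij}\ne0$. The model is *faithful* if CI implies d-separation.

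Let $W=(x,y,z_1,\dots,z_m)^T$ consist of $p=m+2$ distinct variables of the model, and write $Z=(z_1,\dots,z_m)^T$. The other variables may be latent. Then

$$W=\sum_i a_is_i,$$

where the vectors $a_i$ span $\mathbb R^p$. We discard terms with $a_i=0$. Statements that do not involve the graph use only this representation.

Let $N$ index the non-Gaussian noise terms, and let $\Gamma$ be the covariance matrix of $\sum_{i\notin N}a_is_i$. Define

$$S(d)=\Gamma+\sum_{i\in N}d_ia_ia_i^T,\qquad \mathcal L=\operatorname{span}\{\Gamma,\ a_ia_i^T\ (i\in N)\}.$$

The matrix $S(d)$ is positive definite when all $d_i>0$.

Call $S\in\mathcal L$ *admissible* if its block $S_{ZZ}$ is invertible. Its residuals are

$$r_x^S=x-S_{xZ}S_{ZZ}^{-1}Z=\nu_x^TW,\qquad r_y^S=y-S_{yZ}S_{ZZ}^{-1}Z=\nu_y^TW.$$

Let $D(S)$ be the minor of $S$ with rows $(x,Z)$ and columns $(y,Z)$. For admissible $S$,

$$D(S)=\det(S_{ZZ})\,\nu_x^TS\nu_y.\tag{3}$$

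So for positive definite $S$, the equation $D(S)=0$ says that the partial correlation computed from $S$ is zero.

We use the following classical results. In the second and third, constants count as Gaussian.

**Darmois–Skitovich theorem (DST)** [8]. If $\sum\alpha_is_i$ and $\sum\beta_is_i$ are independent, then each $s_i$ with $\alpha_i\beta_i\neq0$ is Gaussian.

**Cramér's theorem** [8]. If a finite sum of independent variables is Gaussian, then so is each summand.

**Marcinkiewicz's theorem** [8]. A characteristic function that equals the exponential of a polynomial near zero belongs to a Gaussian law.

**Landau's theorem** [18, Chapter II]. Suppose a moment generating function is finite near zero. Then it has no analytic continuation to a finite endpoint of its interval of finiteness.

**Markov property** [16]. In a linear SEM with independent Gaussian noise, with or without cycles, d-separation implies CI.

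We begin by showing why the regression in (1) has to be changed.

**Example 1.** Let $s_1,\dots,s_5$ be independent and uniform on $[-1,1]$, and consider the acyclic SEM

$$u=s_1,\quad x=u+s_2,\quad v=s_3,\quad y=v+s_4,\quad z=2u-x+2v-y+s_5.$$

Here $z=s_1-s_2+s_3-s_4+s_5$. The map $(s_1,s_2)\mapsto(-s_2,-s_1)$ preserves the noise law, fixes $z$ and negates $x$. Hence $\mathbb E(x|z)=0$, and likewise $\mathbb E(y|z)=0$. Under either reading of (1), the residuals are the independent variables $x$ and $y$.

We claim that the model is faithful and that $x\not\perp\!\!\!\perp y|z$. It suffices to examine statements $a\perp\!\!\!\perp b|C$ with single variables $a,b$. Put $T=\{a,b\}\cup C$.

Suppose $z\notin T$. The only d-connected pairs are $\{u,x\}$ and $\{v,y\}$. Each pair is correlated and is independent of the other pair, so it is dependent given $C$.

Suppose $z\in T$. The variables in $T$ have a density supported on a convex polytope $\Pi$ and positive in its interior. Let $\lambda_1$ be $0$, $u$, $x$ or $2u-x$ according as $T\cap\{u,x\}$ is $\emptyset$, $\{u\}$, $\{x\}$ or $\{u,x\}$. Define $\lambda_2$ in the same way from $v,y$. The form $z-\lambda_1-\lambda_2$ omits $|T|-1$ noise terms, and varying these terms moves the variables of $T\setminus\{z\}$ through an open set. The form is therefore maximized on a facet of $\Pi$. All its coefficients on $T$ are nonzero. Let $n_a,n_b$ be those of $a,b$.

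Take a relative interior point of this facet. Shift $(n_aa,n_bb)$ by $(\delta,-2\delta)$ and by $(-2\delta,\delta)$, with $\delta>0$ small. This gives two interior points $(a,b,c)$ and $(a',b',c)$ such that $(a,b',c)\notin\Pi$. These are open conditions, so they hold with positive probability for two conditionally independent copies of $(a,b)$ given $C$. Under CI, however, $(a,b',C)$ would lie in $\Pi$ almost surely. This proves the claim.

Reference [22] asks for strictly positive noise densities. To meet this requirement, mix the uniform law with a standard Gaussian of weight $\epsilon$. The symmetry argument is unchanged. The identity $f_{abC}f_C=f_{aC}f_{bC}$ passes to $L^1$ limits of densities, by taking almost everywhere convergent subsequences (see also [9]). So the finitely many dependences above persist for small $\epsilon>0$, and (1) still fails. □

We next describe the structure that the modified residuals will detect.

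**Definition 1.** The triple $(x,y,Z)$ *splits* if $\mathbb R^p=E_1\oplus E_2$, where

1. vectors in $E_1$ have zero $y$-coordinate, and vectors in $E_2$ have zero $x$-coordinate;
2. for all $\nu_1\in E_1$ and $\nu_2\in E_2$, we have $\nu_1^T\Gamma\nu_2=0$ and $(\nu_1^Ta_i)(\nu_2^Ta_i)=0$ for every $i\in N$.

**Lemma 1.**

*(a) If the triple splits, then $x\perp\!\!\!\perp y|Z$, and $r_x^S\perp\!\!\!\perp r_y^S$ for every admissible $S$. This remains true if the $s_i$, $i\in N$, are given any other laws.*

*(b) If $S$ is admissible and $r_x^S\perp\!\!\!\perp r_y^S$, then $D(S)=0$.*

*(c) If $D(S(d))=0$ for all positive $d$, then the triple splits. In particular, d-separation implies splitting.*

**Proof.** (a) The families $\{\nu^TW:\nu\in E_1\}$ and $\{\nu^TW:\nu\in E_2\}$ share no noise term indexed by $N$, and their Gaussian parts are uncorrelated. They are therefore independent, whatever the laws of the $s_i$, $i\in N$. Also, $E_1$ and $E_2$ are orthogonal for every bilinear form $S\in\mathcal L$.

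Let $e_x,e_y$ be the first two coordinate vectors, and put $\mathcal Z=\{e_x,e_y\}^\perp$ and $\mathcal Z_j=\mathcal Z\cap E_j$. Condition 1 gives $\mathcal Z=\mathcal Z_1\oplus\mathcal Z_2$.

The vector $\nu_x$ is the unique element of $e_x+\mathcal Z$ that is $S$-orthogonal to $\mathcal Z$. Write $\nu_x=\nu_1+\nu_2$ with $\nu_j\in E_j$. Condition 1 gives $\nu_2\in\mathcal Z_2$, so $\nu_1\in e_x+\mathcal Z$. Now $\nu_1$ is $S$-orthogonal to $\mathcal Z_2$. It is also $S$-orthogonal to $\mathcal Z_1$, because $\nu_x$ and $\nu_2$ both are. By uniqueness, $\nu_x=\nu_1\in E_1$. Similarly $\nu_y\in E_2$.

Let $Z_j$ list the forms $\nu^TW$ for $\nu$ in a basis of $\mathcal Z_j$. We have shown that $(r_x^S,Z_1)\perp\!\!\!\perp(r_y^S,Z_2)$. Since $(Z_1,Z_2)$ is an invertible transform of $Z$, the residuals are also independent given $Z$. Admissible matrices exist, so $x\perp\!\!\!\perp y|Z$.

(b) By DST, $(\nu_x^Ta_i)(\nu_y^Ta_i)=0$ for $i\in N$. The joint characteristic function of the residuals at $(\alpha,\beta)$ is then the product of the marginal ones times $\exp(-\alpha\beta\,\nu_x^T\Gamma\nu_y)$. Independence forces $\nu_x^T\Gamma\nu_y=0$. Hence $\nu_x^TS\nu_y=0$, and (3) applies.

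(c) Put $S_0=S(\mathbf 1)$ and $\langle u,v\rangle=u^TS_0^{-1}v$. By the cofactor formula, $e_x^TS(\mathbf 1+\delta)^{-1}e_y=0$ for small $\delta$. Expanding the inverse gives

$$0=\langle e_x,e_y\rangle+\sum_{k\ge1}(-1)^k\sum_{i_1,\dots,i_k\in N}\delta_{i_1}\cdots\delta_{i_k}\langle e_x,a_{i_1}\rangle\langle a_{i_1},a_{i_2}\rangle\cdots\langle a_{i_k},e_y\rangle.$$

Form a graph with one vertex for each of $e_x$, $e_y$ and $a_i$ ($i\in N$), joining two vertices when their inner product is nonzero. Suppose $e_x,a_{i_1},\dots,a_{i_k},e_y$ is a shortest path, with $k\ge0$. It has no chords, so exactly one nonzero term contributes to the coefficient of $\delta_{i_1}\cdots\delta_{i_k}$. This is impossible. Thus $e_x$ and $e_y$ lie in different components.

Let $V_1$ be the span of the component of $e_x$, and let $V_2$ be its orthogonal complement for $\langle\cdot,\cdot\rangle$. Then $e_y\in V_2$, and each $a_i$, $i\in N$, lies in $V_1$ or $V_2$. Put $E_j=S_0^{-1}V_j$. Under the ordinary dot product, $E_1$ annihilates $V_2$ and $E_2$ annihilates $V_1$. This gives condition 1 and the part of condition 2 concerning the $a_i$. Since $\nu_1^TS_0\nu_2=0$, the part concerning $\Gamma$ follows by subtraction.

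Finally, suppose that $Z$ d-separates $x$ and $y$. Replace each $s_i$, $i\in N$, by a Gaussian of variance $d_i$. The Markov property gives $D(S(d))=0$. □

Let $M_i(u)=\mathbb Ee^{us_i}$. If $M_i$ is finite on all of $\mathbb R$, it extends to an entire function.

**Definition 2.** A noise term $s_i$ is *regular* if $M_i$ is finite near zero and one of the following holds:

- $s_i$ is Gaussian;
- $M_i$ is infinite at some real point;
- $M_i$ is entire and has a complex zero.

**Remark 1.** Laplace, exponential, gamma, logistic and Gumbel laws fall under the second case. Every law with $\mathbb E\exp(|s|^{1+\epsilon})<\infty$ for some $\epsilon>0$ is also regular. Indeed, its moment generating function is entire of finite order. If it has no zero, Hadamard's factorization and Marcinkiewicz's theorem make the law Gaussian. So all bounded laws, all sub-Gaussian laws and all finite Gaussian mixtures are regular. No density is required. The Poisson law is not regular.

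For regular noise, let $I_i$ be the interior of the interval on which $M_i$ is finite. Put $\kappa_i=\log M_i$ and

$$\Omega=\{t:a_i^Tt\in I_i\text{ for all }i\}.$$

This is an open convex neighborhood of zero. Weighting by $e^{t^TW}/\mathbb Ee^{t^TW}$ keeps the noise terms independent and leaves the Gaussian variances unchanged. The weighted covariance matrix of $W$ is therefore

$$H(t)=\Gamma+\sum_{i\in N}\kappa_i''(a_i^Tt)\,a_ia_i^T.\tag{4}$$

It is positive definite and real analytic on $\Omega$. We call $r_x^{H(t)}$ and $r_y^{H(t)}$ the *tilted residuals*. Up to intercepts, they are weighted least squares residuals. We write $\rho(t)$ for their weighted correlation.

The next lemma says that the determinant of a purely non-Gaussian tilted covariance satisfies no homogeneous linear differential equation with constant coefficients. Case (B) is included for the induction. An empty determinant equals $1$.

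**Lemma 2.** *Let finitely many nonzero vectors $b_i$ span $\mathbb R^r$. Suppose that either*

*(A) every $M_i$ is the moment generating function of a regular non-Gaussian law; or*

*(B) every $M_i$ is an entire function that has a zero and satisfies $M_i(0)\neq0$.*

*Put $f_i=(M_i'/M_i)'$ and*

$$\Delta(\tau)=\det\sum_i f_i(b_i^T\tau)\,b_ib_i^T.$$

*Then there is no nonzero polynomial $Q$ such that $Q(\partial)\Delta=0$ near the origin.*

**Proof.** We use induction on $r$, for both cases together. For $r=0$ we have $\Delta=1$, and $Q$ is a nonzero constant, so the claim holds. Let $r\ge1$, and suppose that $Q(\partial)\Delta=0$ with $Q\ne0$.

*Step 1: merge parallel vectors.* If $b_j=\lambda b_i$ with $j\neq i$, replace $M_i(u)$ by $M_i(u)M_j(\lambda u)$ and delete $j$. This preserves $\Delta$ and hypothesis (B). It also preserves (A). The product is the moment generating function of an independent sum, and if it is finite everywhere, then both factors are entire and have zeros.

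So we may assume that no two $b_i$ are parallel. If (A) holds and every $M_i$ is finite everywhere, we treat the system as case (B).

*Step 2: find a point where exactly one term is singular.* In case (A), the open polyhedron $\{\tau:b_i^T\tau\in I_i\text{ for all }i\}$ is now a proper subset of $\mathbb R^r$. The equation $Q(\partial)\Delta=0$ holds throughout it by analyticity. Choose $\tau_0$ in a facet, outside all the other bounding hyperplanes. After relabeling, $\zeta=b_1^T\tau_0$ is an endpoint of $I_1$, and $b_i^T\tau_0\in I_i$ for $i\ne1$.

The function $f_1$ has no analytic continuation to $\zeta$. Otherwise, integrating twice and exponentiating would continue $M_1$, contrary to Landau's theorem.

In case (B), the equation holds as a meromorphic identity on $\mathbb C^r$. Let $\zeta$ be a zero of $M_1$, so that $f_1$ has a double pole at $\zeta$. Each form $b_i^T\tau$, $i\ne1$, is nonconstant on the hyperplane $b_1^T\tau=\zeta$, and each $M_i$ has only countably many zeros. We can thus choose $\tau_0\in\mathbb C^r$ on this hyperplane with $M_i(b_i^T\tau_0)\ne0$ for all $i\ne1$.

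*Step 3: expand at that point.* A real linear change of coordinates multiplies $\Delta$ by a positive constant and replaces $Q$ by another nonzero polynomial. We may therefore assume that $b_1=(1,0,\dots,0)^T$. For $i\neq1$, write $b_i=(\beta_i,b_i')$ and $c_i=b_i^T\tau_0$. The vectors $b_i'$ are nonzero and span $\mathbb R^{r-1}$.

Take small real $(u,v)\in\mathbb R\times\mathbb R^{r-1}$, with $u$ on one fixed side of zero. In case (A), choose the side on which $\zeta+u\in I_1$. The function $g(u)=f_1(\zeta+u)$ enters only the top left entry of the matrix. Hence

$$\Delta(\tau_0+(u,v))=g(u)\Psi(u,v)+\Theta(u,v),$$

where $\Psi$ and $\Theta$ are analytic in a full neighborhood of $(0,0)$, and

$$\Psi(0,v)=\det\sum_{i\ne1}f_i(c_i+b_i'^Tv)\,b_i'b_i'^T.$$

This is the determinant of the lemma in dimension $r-1$, formed from the functions $M_i(c_i+\cdot)/M_i(c_i)$. In case (A), these are moment generating functions of tilted laws, which are again regular and non-Gaussian. In case (B), they again satisfy (B).

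*Step 4: remove the singularity.* Write $Q(\xi,\eta)=q(\eta)\xi^h+(\text{lower powers of }\xi)$, with $q\ne0$. By induction, there are arbitrarily small $v_0$ with $(q(\partial_v)\Psi)(0,v_0)\ne0$. Apply Leibniz's rule to $Q(\partial)(g\Psi+\Theta)=0$, and then set $v=v_0$. We obtain

$$\sum_{j=0}^h\gamma_j(u)g^{(j)}(u)=\gamma(u),\qquad \gamma_h(u)=(q(\partial_v)\Psi)(u,v_0).$$

Here $\gamma$ and all $\gamma_j$ are analytic at zero, and $\gamma_h(0)\ne0$. If $h\ge1$, this is a linear ordinary differential equation for which zero is an ordinary point, so every solution continues analytically to zero. If $h=0$, then $g=\gamma/\gamma_0$ does so as well. This contradicts Step 2. □

We can now prove the determinantal extension of DST.

**Theorem 1.** *Suppose that all noise terms are regular. Let $L\in\mathbb R^{k\times p}$ and $R\in\mathbb R^{p\times k}$. If $\det(LH(t)R)=0$ on a subset of $\Omega$ of positive Lebesgue measure, then*

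$$\det(LS(d)R)=0\quad\text{for every }d\in\mathbb R^N.$$

**Proof.** For a matrix $U$ with $p$ rows, define

$$c(U)=\det\begin{pmatrix}L\Gamma R&LU\\-U^TR&0\end{pmatrix}.$$

We have $c(U)=0$ if the columns of $U$ are dependent, and $c(UT)=(\det T)^2c(U)$ for square $T$.

Let $A_J$ have columns $a_i$, $i\in J$. The Schur complement formula and multilinearity in the lower rows give

$$\det(LS(d)R)=\det\begin{pmatrix}L\Gamma R&LA_N\\-\operatorname{diag}(d)A_N^TR&\mathrm{Id}\end{pmatrix}=\sum_{J\subseteq N}c(A_J)\prod_{i\in J}d_i.$$

Let $F$ range over the subspaces spanned by subsets of $\{a_i:i\in N\}$, including $\{0\}$. Choose a basis matrix $U_F$ for each $F$, and write $a_i=U_Fb_{F,i}$ when $a_i\in F$. Group the linearly independent sets $J$ by their span. The Cauchy–Binet formula yields

$$\det(LS(d)R)=\sum_F c(U_F)\det\sum_{i\in N:\,a_i\in F}d_i\,b_{F,i}b_{F,i}^T.\tag{5}$$

It remains to show that every $c(U_F)$ is zero.

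The analytic function $\det(LH(t)R)$ vanishes on a set of positive measure, and hence on all of $\Omega$. Substituting $d_i=\kappa_i''(a_i^Tt)$ in (5) gives

$$\sum_F c(U_F)\,\Delta_F(U_F^Tt)=0,\tag{6}$$

where each $\Delta_F$ is a determinant of type (A) in Lemma 2.

Suppose some coefficient is nonzero, and take $F$ maximal under inclusion with $c(U_F)\ne0$. No other $F'$ with $c(U_{F'})\ne0$ contains $F$. For each such $F'$, we can therefore choose $n_{F'}\perp F'$ with $U_F^Tn_{F'}\neq0$.

Differentiate (6) once in each direction $n_{F'}$. This removes every term except the one indexed by $F$. Since $U_F^T$ is surjective, we obtain $Q(\partial)\Delta_F=0$ near the origin, where

$$Q(\xi)=\prod_{F'}(U_F^Tn_{F'})^T\xi$$

is a nonzero polynomial. An empty product is $1$. This contradicts Lemma 2. □

For $k=1$ and $W=(x,y)^T$, Theorem 1 recovers DST for regular noise, because independence gives $H(t)_{xy}=0$ for all $t$. The case $k=m+1$ gives our main result.

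**Theorem 2.** *Suppose that all noise terms are regular. For Lebesgue-almost every $t\in\Omega$, the following are equivalent:*

1. *$\rho(t)=0$, that is, $D(H(t))=0$;*
2. *the tilted residuals are independent under the original law;*
3. *the triple $(x,y,Z)$ splits;*
4. *$x\perp\!\!\!\perp y|Z$ holds, and it continues to hold when the non-Gaussian noise laws are replaced by arbitrary laws.*

*In particular, each condition implies $x\perp\!\!\!\perp y|Z$. If the SEM is faithful, each is equivalent to $x\perp\!\!\!\perp y|Z$.*

**Proof.** Lemma 1(a) gives $3\Rightarrow2$ and $3\Rightarrow4$, and Lemma 1(b) gives $2\Rightarrow1$. These implications hold for every $t\in\Omega$.

Assume 4, and replace each $s_i$, $i\in N$, by a Gaussian of variance $d_i$. CI then gives $D(S(d))=0$. So 3 follows from Lemma 1(c).

If 3 fails, the polynomial $D(S(d))$ is nonzero by Lemma 1(c). Apply Theorem 1 with $L$ and $R$ selecting the rows $(x,Z)$ and the columns $(y,Z)$. It shows that 1 holds only on a null set of $t$.

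Finally, under faithfulness CI implies d-separation, which implies 3 by Lemma 1(c). □

In Example 1, we find $D(H(t))=-(d_1-d_2)(d_3-d_4)$, where

$$d_{1,2}=\kappa''(t_x\pm t_z),\qquad d_{3,4}=\kappa''(t_y\pm t_z).$$

Both factors vanish at $t=0$, which is the point used by ordinary least squares. A random tilt reveals the dependence.

To cover all noise laws, we replace the moment generating function by the characteristic function $\varphi$ of $W$. Choose a closed ball about the origin on which $\varphi$ has no zero. Let $\chi$ be a smooth, real, even function supported in its interior, with $\chi(0)\neq0$. Define

$$S_\omega=-\int\log|\varphi(t)|\;\nabla_t^2\big[\chi(t)\cos(\omega^Tt)\big]\,dt,\qquad S^*=\sum_{k=1}^{m+1}\xi_kS_{\omega_k},\tag{7}$$

where the $\xi_k\in\mathbb R$ and $\omega_k\in\mathbb R^p$ are independent standard Gaussians. They are drawn once and then held fixed.

**Theorem 3.** *Let the noise laws be arbitrary. With probability one, $S^*$ is admissible, and all conclusions of Theorem 2 hold with conditions 1 and 2 replaced by $D(S^*)=0$ and $r_x^{S^*}\perp\!\!\!\perp r_y^{S^*}$.*

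**Proof.** We first show that the matrices $S_\omega$ span $\mathcal L$. Merge non-Gaussian noise terms whose vectors $a_i$ are parallel. The merged terms are non-Gaussian by Cramér's theorem, and $\mathcal L$ is unchanged.

Let $\varphi_i$ be the characteristic function of $s_i$, and put $\psi=-\log|\varphi|$ and $\psi_i=-\log|\varphi_i|$. Inside the ball,

$$\psi(t)=\tfrac12t^T\Gamma t+\sum_{i\in N}\psi_i(a_i^Tt),\qquad \nabla^2\psi=\Gamma+\sum_{i\in N}\psi_i''(a_i^Tt)\,a_ia_i^T,$$

with derivatives in the sense of distributions. Hence $S_\omega\in\mathcal L$.

Let $C$ be a symmetric matrix with $\operatorname{tr}(CS_\omega)=0$ for all $\omega$. The distribution $\chi\operatorname{tr}(C\nabla^2\psi)$ is even and compactly supported, and it annihilates all cosines. Its Fourier transform is therefore zero. Near the origin we get

$$\operatorname{tr}(C\Gamma)+\sum_{i\in N}(a_i^TCa_i)\,\psi_i''(a_i^Tt)=0.$$

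Fix $i\in N$. For each $j\in N\setminus\{i\}$, differentiate in a direction orthogonal to $a_j$ but not to $a_i$. Then differentiate once along $a_i$. This leaves $(a_i^TCa_i)\psi_i^{(|N|+2)}=0$ near zero.

If $a_i^TCa_i\neq0$, then $\psi_i$ is a polynomial near zero. But $e^{-2\psi_i}$ is the characteristic function of the difference of two independent copies of $s_i$. The theorems of Marcinkiewicz and Cramér would then make $s_i$ Gaussian. So $a_i^TCa_i=0$ for all $i\in N$, and consequently $\operatorname{tr}(C\Gamma)=0$. This proves the spanning claim.

Next, let $P$ be a homogeneous polynomial of degree $j\le m+1$ that is not identically zero on $\mathcal L$. The coefficient of $\xi_1\cdots\xi_j$ in $P(S^*)$ is $j!$ times the symmetric multilinear form of $P$, evaluated at $(S_{\omega_1},\dots,S_{\omega_j})$. By the spanning claim, it is nonzero for some frequencies. Thus $P(S^*)$ is a nonzero real analytic function of the $\xi_k$ and $\omega_k$, and so it is nonzero almost surely.

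Taking $P(S)=\det S_{ZZ}$ proves admissibility. If the triple does not split, Lemma 1(c) allows us to take $P=D$, which proves $1\Rightarrow3$. The other implications in the proof of Theorem 2 hold for every admissible matrix. □

We call the test based on Theorem 2 **TReCIT**, for Tilted Residual-based Conditional Independence Test.

## 4 CAUSAL DISCOVERY BASED ON TRECIT

A discovery algorithm asks many CI queries, and the same weights can serve all of them. Let $X$ be the vector of all observed variables. Define $\Omega_X$ and $H_X(t)$ as above, with $X$ in place of $W$.

**Theorem 4.** *Let $X$ be observed from a linear SEM with regular noise. For almost every $t\in\Omega_X$, the following holds simultaneously for all triples $(x,y,Z)$ in $X$: the partial correlation computed from $H_X(t)$ is zero if and only if the triple splits. If the SEM is faithful, this is equivalent both to CI and to d-separation.*

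**Proof.** Fix a triple. By (4), the corresponding submatrix of $H_X(t)$ has the form $S(d)$ with $d$ positive. If the triple splits, its partial correlation vanishes by Lemma 1(a,b).

Otherwise $D(S(d))$ is a nonzero polynomial by Lemma 1(c). Theorem 1, applied to $X$, shows that the partial correlation vanishes only on a null set of $t$. There are finitely many triples, so the union of these sets is null. The last assertion follows from Lemma 1(a,c). □

Thus, under faithfulness, the Gaussian law with covariance $H_X(t)$ gives the same answers to CI queries as the law of $X$. Example 1 shows that the ordinary covariance matrix does not have this property.

Algorithm 1 gives the sample version.

---

**ALGORITHM 1:** The PC algorithm based on TReCIT

**Input:** i.i.d. observations $X_1,\dots,X_n$ and a threshold $c_n$.
**Output:** a partially directed graph.

1. Independently of the data, draw $t$ from a density on $\{t:2t\in\Omega_X\}$. Put $w_j=e^{t^TX_j}$.
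2. Run the PC algorithm, answering each query $(x,y,Z)$ by steps 3 and 4.
3. Regress $x$ and $y$ on $(1,Z)$ by least squares with weights $w_j$. Call the residuals $\hat r_{xj}$ and $\hat r_{yj}$.
4. Declare CI when $|T_n|\le c_n$, where

$$T_n=\frac{\sum_jw_j\hat r_{xj}\hat r_{yj}}{\big(\sum_jw_j^2\hat r_{xj}^2\hat r_{yj}^2\big)^{1/2}}.$$

---

Each query takes $O(np^2+p^3)$ arithmetic operations and needs no kernel matrix or resampling.

## 5 PERFORMANCE ANALYSIS

The analysis in this section is theoretical. We report no experiments.

### 5.1 Type I and Type II Errors

**Theorem 5.** *Assume regular noise. The following holds for almost every $t$ with $2t\in\Omega_X$. If the triple splits, then $T_n$ converges in law to $\mathcal N(0,1)$. Otherwise $|T_n|/\sqrt n$ converges in probability to a positive constant.*

*Consequently, suppose that the SEM is acyclic, fully observed and faithful, that $c_n\to\infty$, and that $c_n/\sqrt n\to0$. Then Algorithm 1 returns the true Markov equivalence class with probability tending to one.*

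**Proof.** Write $w=e^{t^TX}$ and $\tilde Z=(1,Z^T)^T$. Let $r_x,r_y$ be the population weighted residuals, including intercepts, so that $\mathbb E(w\tilde Zr_x)=\mathbb E(w\tilde Zr_y)=0$. Since $\Omega_X$ is open and contains $t$ and $2t$, the product of $w$ or $w^2$ with any polynomial in $X$ is integrable.

Let $G$, $g_x$ and $g_y$ be the sample means of $w\tilde Z\tilde Z^T$, $w\tilde Zr_x$ and $w\tilde Zr_y$. Then $G$ has a positive definite limit, and $g_x,g_y=O_P(n^{-1/2})$. The normal equations give

$$\frac1n\sum_jw_j\hat r_{xj}\hat r_{yj}=\frac1n\sum_jw_jr_{xj}r_{yj}-g_x^TG^{-1}g_y,$$

and the last term is $O_P(n^{-1})$. The regression coefficients are consistent, so

$$\frac1n\sum_jw_j^2\hat r_{xj}^2\hat r_{yj}^2\to\sigma^2=\mathbb E(w^2r_x^2r_y^2)$$

in probability.

By Theorem 4, $\mu=\mathbb E(wr_xr_y)$ is zero exactly when the triple splits. In that case $r_x$ and $r_y$ are independent and nonconstant, so $\sigma^2>0$, and the central limit theorem applies. Otherwise $\sigma^2\ge\mu^2>0$, and the law of large numbers gives $|T_n|/\sqrt n\to|\mu|/\sigma$.

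With the stated thresholds, all of the finitely many possible queries are answered correctly with probability tending to one. The PC algorithm is correct given correct answers [17]. □

The criterion of Theorem 3 can also be tested consistently. Replace $\varphi$ in (7) by the empirical characteristic function $\hat\varphi$, and call the result $\hat S^*$. On the ball, $\hat\varphi\to\varphi$ uniformly almost surely, $\mathbb E|\hat\varphi(t)-\varphi(t)|\le n^{-1/2}$, and $|\varphi|$ is bounded away from zero. Hence $\hat S^*-S^*=O_P(n^{-1/2})$. Comparing $|D(\hat S^*)|$ with $n^{-1/4}$ therefore decides splitting consistently, with no moment assumption.

### 5.2 Comparison with Other Criteria

Consider three criteria for declaring a d-separation: zero ordinary partial correlation, independence of the least squares residuals (ReCIT), and exact CI. For regular noise and almost every $t$, Theorem 2 and Lemma 1 give

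$$\text{d-separation}\implies\rho(t)=0\implies\text{all three criteria hold}.$$

At the population level, TReCIT thus finds every true separation, and it reports a false one only if all three criteria do so too.

The comparison is strict in each case. Example 1 misleads the first two criteria, but not TReCIT. For the third, let $x,y,e$ be independent fair $\{0,1\}$-valued variables, and put $z=x+2y+4e$. Then $z$ determines $x$ and $y$, so $x\perp\!\!\!\perp y|z$ although $z$ is a collider. Yet $D(S(d))=-2d_xd_y\neq0$, so TReCIT detects the connection. This example also shows that the last assertion of Theorem 2 fails without faithfulness.

### 5.3 Verifying That Regularity Is Needed

Let $s_1,\dots,s_4$ be independent Poisson variables with mean one, and put

$$x=s_1+s_2,\qquad y=s_1+s_3,\qquad z=s_1+s_2+s_3+s_4.$$

Then $D(S(d))=d_1d_4-d_2d_3$, which is a nonzero polynomial. The tilted variances are

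$$d_1=e^{t_x+t_y+t_z},\quad d_2=e^{t_x+t_z},\quad d_3=e^{t_y+t_z},\quad d_4=e^{t_z}.$$

So $D(H(t))=0$ for every $t$. Both regression coefficients are positive, so both tilted residuals contain $s_4$, and they are dependent by DST.

Regularity therefore cannot be omitted from Theorems 1 and 2. Such laws are covered by Theorem 3 instead. In this example $x\perp\!\!\!\perp y|z$ does hold, since $x$ and $y$ are independent binomials given $z$. We do not know whether $\rho\equiv0$ implies CI for every non-regular noise law with exponential moments.

## 6 CONCLUSION

Independence of ordinary regression residuals does not characterize CI in faithful linear non-Gaussian models. After one random exponential tilt it does, for all regular noise laws, and it reduces to the vanishing of a single correlation. The implication from this correlation to CI needs no faithfulness. A regression built from the characteristic function extends these results to arbitrary noise laws.

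The statistical guarantees hold for each fixed model and are not uniform over models. The tilt, or the ball in (7), must also be small enough for the law at hand. Choosing the tilt to maximize finite-sample power remains open.

## REFERENCES

[1] K. Baba, R. Shibata, and M. Sibuya. 2004. Partial correlation and conditional correlation as measures of conditional independence. *Austr. N. Z. J. Stat.* 46, 4, 657–664.

[2] H. J. Bierens. 1990. A consistent conditional moment test of functional form. *Econometrica* 58, 6, 1443–1458.

[3] J.-F. Cardoso. 1998. Multidimensional independent component analysis. In *Proceedings of ICASSP*.

[4] H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. 2026. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780.

[5] H. Dai, P. Spirtes, and K. Zhang. 2022. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. arXiv:2210.11021.

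[6] S. R. Flaxman, D. B. Neill, and A. J. Smola. 2016. Gaussian processes for independence tests with non-iid data in causal inference. *ACM Trans. Intell. Syst. Technol.* 7, 2, Article 22.

[7] A. Hassairi. 1999. Generalized variance and exponential families. *Ann. Statist.* 27, 1, 374–385.

[8] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. 1973. *Characterization Problems in Mathematical Statistics*. Wiley.

[9] S. Lauritzen. 2024. Total variation convergence preserves conditional independence. *Statist. Probab. Lett.* 214.

[10] R. Lněnička and F. Matúš. 2007. On Gaussian conditional independence structures. *Kybernetika* 43, 3, 327–342.

[11] K. Nordhausen and D. E. Tyler. 2015. A cautionary note on robust covariance plug-in methods. *Biometrika* 102, 3, 573–588.

[12] A. Podosinnikova, A. Perry, A. S. Wein, F. Bach, A. d'Aspremont, and D. Sontag. 2019. Overcomplete independent component analysis via SDP. In *Proceedings of AISTATS*. arXiv:1901.08334.

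[13] C. Scheidegger, J. Hörrmann, and P. Bühlmann. 2022. The weighted generalised covariance measure. *J. Mach. Learn. Res.* 23.

[14] D. Schkoda, E. Robeva, and M. Drton. 2024. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

[15] R. D. Shah and J. Peters. 2020. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 3, 1514–1538.

[16] P. Spirtes. 1995. Directed cyclic graphical representations of feedback models. In *Proceedings of UAI*. 491–498.

[17] P. Spirtes, C. Glymour, and R. Scheines. 2000. *Causation, Prediction, and Search* (2nd ed.). MIT Press.

[18] D. V. Widder. 1941. *The Laplace Transform*. Princeton University Press.

[19] F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, and K. Zhang. 2020. Generalized independent noise condition for estimating latent variable causal graphs. arXiv:2010.04917.

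[20] A. Yeredor. 2000. Blind source separation via the second characteristic function. *Signal Processing* 80, 5, 897–902.

[21] H. Zhang, K. Zhang, S. Zhou, J. Guan, and J. Zhang. 2021. Testing independence between linear combinations for causal discovery. In *Proceedings of AAAI*.

[22] H. Zhang, S. Zhou, J. Guan, and J. Huan. 2019. Measuring conditional independence by independent residuals for causal discovery. *ACM Trans. Intell. Syst. Technol.* 10, 5, Article 50.

[23] H. Zhang, S. Zhou, K. Zhang, and J. Guan. 2022. Residual similarity based conditional independence test and its application in causal discovery. In *Proceedings of AAAI*.

[24] K. Zhang, J. Peters, D. Janzing, and B. Schölkopf. 2011. Kernel-based conditional independence test and application in causal discovery. In *Proceedings of UAI*. 804–813.

[25] *Nonparametric faithfulness violations due to cancellations of directed paths.* 2026. arXiv:2612.35099.
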